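\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbf{D}}
\newcommand{\KK}{\mathcal{K}}

\begin{document}
\title[A converse for nonlinear statistics of extremes]{A converse of the extremal types theorem for nonlinear statistics of finitely many extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Y_{1,n}\leq \dots \leq Y_{n,n}$ be an ordered sample from an arbitrary distribution function $G$, and let $k$ be fixed. Consider a function of the $k$ top spacings which is continuous, homogeneous of positive degree, and positive unless all these spacings vanish. We prove that this statistic has a nondegenerate limit law, under some affine normalization, if and only if $G$ lies in an extreme value domain of attraction. This determines all its possible limit laws. For fixed $k$ and $Y=\log X$, the result covers every margin
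\begin{equation*}
T_{n}(f,s)=\sum_{j=1}^{k}f(j)\left( \log X_{n-j+1,n}-\log X_{n-j,n}\right) ^{s},\qquad f>0,\ s>0,
\end{equation*}
of the double-indexed Hill process. We also show that a nondegenerate limit law for any statistic lying between $Y_{n-k,n}$ and $Y_{n,n}$ forces a domain of attraction, and we characterize regular variation by a class of nonhomogeneous statistics. Counterexamples show that no equally general converse holds when $k\rightarrow \infty $, or for statistics free of both location and scale.
\end{abstract}

\keywords{Extreme value theory; domain of attraction; spacings; Hill process; converse limit theorems; regular variation}

\maketitle

\section{Introduction}

\subsection{General introduction}

Let $Y_{1},Y_{2},\dots $ be independent real random variables with distribution function (\textit{df}) $G$, and let $Y_{1,n}\leq \dots \leq Y_{n,n}$ be the order statistics of the first $n$. By the extremal types theorem, a nondegenerate limit law of $(Y_{n,n}-b_{n})/a_{n}$ has the type of
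\begin{equation*}
G_{\gamma }(x)=\exp (-(1+\gamma x)^{-1/\gamma }),\qquad 1+\gamma x>0,
\end{equation*}
for some $\gamma \in \RR$. One then writes $G\in D(G_{\gamma })$. The union of these classes is the extremal domain of attraction.

Inference on tails relies on the spacings
\begin{equation*}
D_{j,n}=Y_{n-j+1,n}-Y_{n-j,n},
\end{equation*}
often with $Y=\log X$ for a positive variable $X$ of \textit{df} $F$. Hill's estimator \cite{hill} is $k^{-1}\sum_{j\leq k}jD_{j,n}$. Lo and Ngom \cite{longom} embedded it in two processes indexed by a weight $f\geq 0$ and a power $s>0$,
\begin{equation}
T_{n}(f,s)=\sum_{j=1}^{k}f(j)D_{j,n}^{s},\qquad S_{n}(f,s)=\sum_{j=1}^{k}f(j)(Y_{n-j+1,n}-Y_{n-k,n})^{s}. \label{TS}
\end{equation}
They obtained Gaussian and non-Gaussian limits for $T_{n}(f,s)$ when $F\in D(G_{\gamma })$, $\gamma \geq 0$, under further conditions on $F$ and $k$. They proposed these limits for testing the hypothesis of attraction.

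This raises the converse question. Can such a statistic have a limit law outside the extremal domain? If it could, nonlinear statistics would have domains of attraction and limit laws of their own.

The converses known to us are of two kinds. For $k\rightarrow \infty $, Mason \cite{mason} characterized regular variation by the consistency of Hill's estimator. Lo \cite{lo} characterized the whole extremal domain by the convergence of nine statistics, and Ghosh and Resnick \cite{ghosh} gave converses for the mean excess plot. For fixed ranks, Smirnov \cite{smirnov} showed that $Y_{n-k,n}$ has the same domains of attraction as the maximum. Smid and Stam \cite{smid} treated quotients of two order statistics, and related Tauberian results are in Lanzinger and Stadtm\"{u}ller \cite{ls}. Kevei and Mason \cite{kevei}, and Ipsen, Maller and Resnick \cite[Theorem 5.1]{imr}, deduced regular variation from a limit law for the ratio of two ordered Poisson points. We know of no converse for a general nonlinear function of several extremes, nor for $T_{n}(f,s)$ with $k\geq 2$ and $s\neq 1$.

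\subsection{Motivations and scope of the paper}

We answer the question for fixed $k$, the setting of the procedures of Weissman \cite{weissman} and of M\"{u}ller and Wang \cite{mw}. The answer does not depend on the special form of (\ref{TS}). Every continuous homogeneous measure of the dispersion of the extremes, vanishing only when they are all tied, has a limit law exactly when the maximum has one (Theorem \ref{t1}). Nothing is assumed about $G$, the normalizing constants or the form of the nondegenerate limit. The statistic need not be smooth, monotone or convex.

Theorem \ref{t2} is a converse for location statistics, and Theorem \ref{t3} is one for nonhomogeneous functions of log-spacings. Theorem \ref{t4} marks the limits of these results. In particular, the converse is false for some weights $f$ when $k\rightarrow \infty $, which is the main regime of \cite{longom}. We prove no converse in that regime.

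There are two difficulties. The law of the statistic is not a linear transform of the tail, and the normalizing constants are not known to vary regularly. We first pass to limits of rescaled quantile functions. For such a limit, the statistic computed on a Poisson sample changes only by a scale factor when the intensity changes. We then show that this property forces a generalized Pareto quantile function. The large values of the statistic show that the scale factor is a power of the intensity, and the small values then give the derivative of the quantile function.

\subsection{Basics of extreme value theory}

Put $Q(u)=G^{-1}(1-u)$, $h_{\gamma }(u)=(u^{-\gamma }-1)/\gamma $ and $h_{0}(u)=-\log u$. It is classical (see \cite[Sections 1.1 and 1.2]{hf}) that $G\in D(G_{\gamma })$ if and only if, for some $\alpha _{n}>0$,
\begin{equation}
(Q(u/n)-Q(1/n))/\alpha _{n}\rightarrow h_{\gamma }(u),\qquad u>0. \label{mda}
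\end{equation}
If $Y=\log X$ and $\gamma >0$, then $1-F$ is regularly varying with index $-1/\gamma $ if and only if
\begin{equation}
Q(u/n)-Q(1/n)\rightarrow \gamma h_{0}(u),\qquad u>0. \label{rv}
\end{equation}

We write $\Rightarrow $ for convergence in law. Khinchin's convergence of types theorem says the following. If $\xi _{n}\Rightarrow \xi $ and $A_{n}\xi _{n}+B_{n}\Rightarrow \xi ^{\prime }$, with $A_{n}>0$ and both limits nondegenerate, then $A_{n}\rightarrow A\in (0,\infty )$, $B_{n}\rightarrow B\in \RR$ and $\xi ^{\prime }=_{d}A\xi +B$.

Let $\Gamma _{1}<\Gamma _{2}<\dots $ be the points of a unit rate Poisson process. The variables $E_{j}=j\log (\Gamma _{j+1}/\Gamma _{j})$ are independent and standard exponential. Fix integers $1\leq r\leq k$, so that the $r-1$ largest observations may be left out, and put
\begin{equation*}
m=k-r+1,\qquad \DD_{n}=(D_{r,n},\dots ,D_{k,n}).
\end{equation*}
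For $d=(d_{r},\dots ,d_{k})\in [0,\infty )^{m}$, let $|d|=d_{r}+\dots +d_{k}$.

For $t>0$, let $\PP_{t}$ be the law of $(u_{1},\dots ,u_{k+1})=(\Gamma _{1}/t,\dots ,\Gamma _{k+1}/t)$, with expectation $\EE_{t}$. Its density is
\begin{equation}
t^{k+1}e^{-tu_{k+1}},\qquad 0<u_{1}<\dots <u_{k+1}. \label{dens}
\end{equation}

A \emph{profile} is a nonincreasing function $\phi :(0,\infty )\rightarrow \RR$. We identify profiles having the same measure $-d\phi $, and use the vague topology of these measures on $(0,\infty )$. This topology is metrizable. A family is relatively compact if its increments over each compact interval are bounded. Put
\begin{equation*}
D\phi =(\phi (u_{j})-\phi (u_{j+1}))_{r\leq j\leq k},\qquad R_{\phi }=|D\phi |=\phi (u_{r})-\phi (u_{k+1}).
\end{equation*}
If $\phi _{i}\rightarrow \phi $, then $D\phi _{i}\rightarrow D\phi $ almost everywhere. For a function $H$ on $[0,\infty )^{m}$ we write $H_{\phi }=H(D\phi )$.

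Finally let $Q_{n}(u)=Q(\min (u/n,1/2))$. Represent $Y_{N-j+1,N}$ as $Q(U_{j,N})$, with uniform order statistics $U_{j,N}$. For $N=\lfloor nt\rfloor $, the density of $(nU_{j,N})_{j\leq k+1}$ tends to (\ref{dens}). Scheff\'{e}'s lemma gives, for each $t>0$,
\begin{equation}
\sup_{A}\left\vert \PP(\DD_{\lfloor nt\rfloor }\in A)-\PP_{t}(DQ_{n}\in A)\right\vert \rightarrow 0. \label{tv}
\end{equation}

\section{The results}

A \emph{dispersion function of degree} $s>0$ is a continuous $H:[0,\infty )^{m}\rightarrow [0,\infty )$ such that
\begin{equation*}
H(\lambda d)=\lambda ^{s}H(d)\quad (\lambda >0),\qquad H(d)>0\quad (d\neq 0).
\end{equation*}
Note that $H(d)/|d|^{s}$ then lies between two positive constants.

More generally, call a continuous $H:[0,\infty )^{m}\rightarrow [0,\infty )$ \emph{admissible of degree} $s$ if
\begin{itemize}
\item[(A1)] $H(d)>0$ for $d\neq 0$, and $\kappa (H):=\liminf_{|d|\rightarrow \infty }H(d)>0$;
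\item[(A2)] $H(d)/H_{0}(d)\rightarrow 1$ as $d\rightarrow 0$, for some dispersion function $H_{0}$ of degree $s$.
\end{itemize}
A dispersion function is admissible, with $\kappa (H)=\infty $. In the first three theorems the \textit{df} is arbitrary and the ranks are fixed.

\begin{theorem}
\label{t1} Let $H$ be a dispersion function. The following are equivalent.
\begin{enumerate}
\item For some $a_{n}>0$ and $b_{n}\in \RR$, the sequence $(H(\DD_{n})-b_{n})/a_{n}$ has a nondegenerate limit law.
\item $G\in D(G_{\gamma })$ for some $\gamma \in \RR$.
\end{enumerate}
The limit then has the type of $H\big((h_{\gamma }(\Gamma _{j})-h_{\gamma }(\Gamma _{j+1}))_{r\leq j\leq k}\big)$.
\end{theorem}

\begin{theorem}
\label{t2} Let $Z_{n}$ be any random variables such that
\begin{equation*}
\PP(Y_{n-k,n}\leq Z_{n}\leq Y_{n,n})\rightarrow 1.
\end{equation*}
If $(Z_{n}-b_{n})/a_{n}$ has a nondegenerate limit law for some $a_{n}>0$ and $b_{n}\in \RR$, then $G\in D(G_{\gamma })$ for some $\gamma \in \RR$.
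\end{theorem}

\begin{theorem}
\label{t3} Let $Y=\log X$ and let $H$ be admissible. The following are equivalent.
\begin{enumerate}
\item $H(\DD_{n})\Rightarrow W$ in $[0,\infty ]$, where $\PP(0<W<\kappa (H))>0$.
\item $1-F$ is regularly varying with index $-1/\gamma $ for some $\gamma \in (0,\infty )$.
\end{enumerate}
In that case $W=_{d}H\big((\gamma E_{j}/j)_{r\leq j\leq k}\big)$.
\end{theorem}

\begin{theorem}
\label{t4} The \textit{df} $G(y)=1-e^{-y}(1+\frac{1}{2}\sin y)$, $y\geq 0$, belongs to no $D(G_{\gamma })$. Nevertheless it has the following properties.
\begin{enumerate}
\item If $k\rightarrow \infty $, $k/n\rightarrow 0$, $f(j)=e^{j^{2}}$ and $s>0$, then $T_{n}(f,s)/a_{n}\Rightarrow E_{1}^{s}$ for some $a_{n}>0$.
\item There is a continuous function $J$ on $[0,1]$ such that $J(D_{2,n}/(D_{1,n}+D_{2,n}))$ has the same nondegenerate law for all $n\geq 3$.
\end{enumerate}
\end{theorem}

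\subsection{Remarks and applications}

Theorem \ref{t1} applies to the standard deviation, the mean absolute deviation and Gini's mean difference of the $k+1$ largest observations. It also applies to the largest of the $k$ top spacings, and to any norm of the vector of spacings or of excesses over $Y_{n-k,n}$. We do not know how far the positivity of $H$ can be relaxed.

In Theorem \ref{t2} the rule defining $Z_{n}$ may change with $n$, use the whole sample and be randomized. Any mean of the $k+1$ largest observations qualifies. So does an order statistic chosen among them by a data-driven rule. The case $Z_{n}=Y_{n-k,n}$ is Smirnov's converse.

Theorem \ref{t3} applies to the coefficient of variation and the Gini index of $X_{n-k,n},\dots ,X_{n,n}$, and to the moment statistics
\begin{equation*}
\frac{1}{kp}\sum_{j=1}^{k}\left\{ (X_{n-j+1,n}/X_{n-k,n})^{p}-1\right\} ,\qquad p\neq 0.
\end{equation*}
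The case $H(d)=|d|$ is the version for samples of the known converse for a ratio of two points \cite[Theorem 5.1(i)]{imr}.

\subsection{The special case of the double-indexed processes}

If $f>0$ on $\{1,\dots ,k\}$, both statistics in (\ref{TS}) are dispersion functions of degree $s$ of $\DD_{n}$, with $r=1$. Theorems \ref{t1} and \ref{t3} give the following.

\begin{corollary}
Let $Y=\log X$. Fix $k\geq 1$, $s>0$ and $f>0$.
\begin{enumerate}
\item $T_{n}(f,s)$ has a nondegenerate limit law under some affine normalization if and only if the \textit{df} of $\log X$ lies in some $D(G_{\gamma })$. The possible limit types are exactly those of
\begin{equation*}
\sum_{j=1}^{k}f(j)\left( h_{\gamma }(\Gamma _{j})-h_{\gamma }(\Gamma _{j+1})\right) ^{s},\qquad \gamma \in \RR.
\end{equation*}
\item $T_{n}(f,s)$ itself converges in law to a finite limit, not almost surely zero, if and only if $1-F$ is regularly varying with some index $-1/\gamma $, $0<\gamma <\infty $. The limit is $\gamma ^{s}\sum_{j\leq k}f(j)j^{-s}E_{j}^{s}$.
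\end{enumerate}
Both equivalences also hold for $S_{n}(f,s)$.
\end{corollary}

The limit type does not always determine $\gamma $. Take $k=2$ and $f(j)=j^{s/2}$. The limits in (1) for $\gamma =0$ and $\gamma =-1$ have the laws of $E_{1}^{s}+2^{-s/2}E_{2}^{s}$ and $E_{1}^{s}+2^{s/2}E_{2}^{s}$, which are of the same type. For $s=1$ this is the boundary weight of \cite{longom}. The proof must therefore exclude tails that move back and forth between these two behaviours.

\subsection{Proofs}

Let $H$ be a dispersion function of degree one, and let $W\geq 0$ be a finite nondegenerate random variable. Denote by $\KK$ the set of profiles $\phi $ for which there is a function $\sigma _{\phi }>0$, with $\sigma _{\phi }(1)=1$, such that
\begin{equation}
\text{for every }t>0,\quad H_{\phi }\text{ has under }\PP_{t}\text{ the law of }\sigma _{\phi }(t)W. \label{K}
\end{equation}
The main step is the next statement. It is proved, together with the lemmas, in Section \ref{tech}.

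\begin{proposition}
\label{rigid} The set $\KK$ is finite, and each of its elements is $ch_{\gamma }$ for some $c>0$ and $\gamma \in \RR$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{t1}]
If (\ref{mda}) holds, then $Q_{n}/\alpha _{n}\rightarrow h_{\gamma }$. By (\ref{tv}), $H(\DD_{n})/\alpha _{n}^{s}$ converges to the stated limit, which is nondegenerate by Lemma \ref{basic}(b). Convergence of types gives the last assertion. It remains to prove (2) when $(H(\DD_{n})-b_{n})/a_{n}\Rightarrow Z$ with $Z$ nondegenerate.

\emph{Step 1: the centering can be removed.} Suppose that $H(\DD_{n})/c_{n}$ has a limit law along a subsequence, with $c_{n}>0$. By (\ref{tv}) and Lemma \ref{basic}(a), $Q_{n}/c_{n}^{1/s}$ tends to a profile $\phi $ along a further subsequence. The limit law is that of $H_{\phi }$ under $\PP_{1}$. By Lemma \ref{basic}(b), the least point of its support is $0$.

Since $H\geq 0$, the sequence $b_{n}/a_{n}$ is bounded below. If it tended to $+\infty $ along a subsequence, then $H(\DD_{n})/b_{n}\Rightarrow 1$ along it, which we have just excluded. So it is bounded. If $\beta $ is a limit point, the support of $Z+\beta $ has least point $0$, and this determines $\beta $. Hence $H(\DD_{n})/a_{n}\Rightarrow Z+\beta $. Replacing $H$ by $H^{1/s}$ and putting $\alpha _{n}=a_{n}^{1/s}$, we may assume that $H$ has degree one and
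\begin{equation*}
H(\DD_{n})/\alpha _{n}\Rightarrow W,\qquad W\text{ nondegenerate}.
\end{equation*}

\emph{Step 2: limit profiles lie in $\KK$.} The sequence $\phi _{n}=Q_{n}/\alpha _{n}$ is relatively compact by Lemma \ref{basic}(a). Let $\phi _{n}\rightarrow \phi $ along a subsequence. Under $\PP_{1}$ we have $H_{\phi }=_{d}W$, so $\phi $ is not constant. Thus $H_{\phi }$ is nondegenerate under every $\PP_{t}$. By (\ref{tv}), $H(\DD_{\lfloor nt\rfloor })/\alpha _{n}$ converges along the subsequence to the $\PP_{t}$-law of $H_{\phi }$, whereas $H(\DD_{\lfloor nt\rfloor })/\alpha _{\lfloor nt\rfloor }\Rightarrow W$. Convergence of types gives (\ref{K}).

\emph{Step 3: there is only one limit profile.} We have $Q_{n+1}(u)=Q_{n}(un/(n+1))$. So if $\phi _{n}\rightarrow \phi $ along a subsequence, then $Q_{n+1}/\alpha _{n}\rightarrow \phi $ along it. This gives $H(\DD_{n+1})/\alpha _{n}\Rightarrow W$, then $\alpha _{n+1}/\alpha _{n}\rightarrow 1$, and then $\phi _{n+1}\rightarrow \phi $. By relative compactness, the distance between $\phi _{n}$ and $\phi _{n+1}$ tends to zero. By Proposition \ref{rigid}, $(\phi _{n})$ has finitely many limit points. It therefore converges, and its limit is some $ch_{\gamma }$. This is (\ref{mda}), with $c\alpha _{n}$ in place of $\alpha _{n}$.
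\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $Z$ be the limit and put $\phi _{n}=(Q_{n}-b_{n})/a_{n}$. In this proof these are ordinary functions, with no identification. For $u>0$, the quantile representation gives
\begin{align*}
\liminf \PP(Z_{n}\leq Q_{n}(u))&\geq e^{-u}, \\
\limsup \PP(Z_{n}<Q_{n}(u))&\leq \PP(\Gamma _{k+1}>u)<1.
\end{align*}
Thus $\phi _{n}(u)$ is bounded, and each of its limit points $x$ satisfies $\PP(Z\leq x)\geq e^{-u}$ and $\PP(Z<x)\leq \PP(\Gamma _{k+1}>u)$. Put
\begin{equation*}
\zeta (v)=\inf \{x:\PP(Z\leq x)\geq e^{-v}\},\qquad \omega (u)=-\frac{u}{1+u}\log \PP(\Gamma _{k+1}>u).
\end{equation*}
Then $\omega (u)\sim u$ as $u\rightarrow \infty $. By Helly's theorem, every subsequence of $(\phi _{n})$ has a further subsequence converging at every point. Let $\mathcal{L}$ be the set of these limits. Every $\phi \in \mathcal{L}$ satisfies
\begin{equation}
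\zeta (u)\leq \phi (u)\leq \zeta (\omega (u)),\qquad u>0. \label{sand}
\end{equation}
In particular $\phi (0+)\geq \zeta (0+)>\zeta (\infty )\geq \phi (\infty )$, so $\phi $ is not constant.

Let $\phi _{n}\rightarrow \phi $ along a subsequence, and let $t$ be a positive integer. Along a further subsequence, $\phi _{nt}\rightarrow \chi \in \mathcal{L}$. We have
\begin{equation*}
\phi _{n}(u)=\frac{a_{nt}}{a_{n}}\phi _{nt}(tu)+\frac{b_{nt}-b_{n}}{a_{n}}.
\end{equation*}
Since neither limit is constant, $\phi (u)=A_{t}\chi (tu)+B_{t}$ for some $A_{t}>0$ and $B_{t}\in \RR$. Applying (\ref{sand}) to $\chi $ gives
\begin{equation*}
A_{t}\zeta (tu)+B_{t}\leq \phi (u)\leq A_{t}\zeta (\omega (tu))+B_{t}.
\end{equation*}
If $u^{\prime }>u$, then $\omega (tu^{\prime })>tu$ for large $t$, and so $\phi (u^{\prime })\leq A_{t}\zeta (tu)+B_{t}\leq \phi (u)$. Consequently $A_{t}\zeta (t\Gamma _{1})+B_{t}\rightarrow \phi (\Gamma _{1})$ almost surely as $t\rightarrow \infty $.

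The variables $\zeta (t\Gamma _{1})$ do not depend on $\phi $. By convergence of types, all the $\phi (\Gamma _{1})$, $\phi \in \mathcal{L}$, have one nondegenerate type. Their laws are the limit points of the tight sequence $(Y_{n,n}-b_{n})/a_{n}$. Fix one of these laws. Its L\'{e}vy distance to the set of laws of increasing affine images of $Y_{n,n}$ tends to zero. Hence the maxima, suitably normalized, converge to it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Statement (2) implies (1), with the stated limit, by (\ref{rv}) and (\ref{tv}). Assume (1). Taking a root, we may suppose that $H$ has degree one. Choose $\kappa <\kappa (H)$ with $\PP(0<W<\kappa )>0$, and replace $H$ and $W$ by $\min (H,\kappa )$ and $\min (W,\kappa )$. Then $H$ is still admissible, and it equals $\kappa $ outside a compact set.

We first show that $(Q_{n})$ is relatively compact. In the notation of (\ref{cond}) below, put
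\begin{equation*}
\psi _{n}(u)=\kappa -\EE H\big((Q_{n}(uV_{j})-Q_{n}(uV_{j+1}))_{r\leq j\leq k}\big)\in [0,\kappa ].
\end{equation*}
By (\ref{tv}), $\EE_{t}\psi _{n}(u_{k+1})\rightarrow w:=\EE(\kappa -W)>0$ for every $t$. By uniqueness of Laplace transforms, $\psi _{n}$ tends to the constant $w$ in the weak$^{\ast }$ topology of $L^{\infty }(0,\infty )$.

Suppose that the masses of $-dQ_{n}$ on some compact interval tend to infinity along a subsequence. Normalize these restrictions to have mass one, extract a weak limit, and take $u_{0}$ in its support. Along the resulting subsequence, $Q_{n}(u_{0}-\delta )-Q_{n}(u_{0}+\delta )\rightarrow \infty $ for every $\delta \in (0,u_{0})$. For large $n$ and all $u\in (u_{0}+\delta ,u_{0}+2\delta )$, it follows that
\begin{equation*}
\psi _{n}(u)\leq \kappa \,\PP\big(V_{r}>(u_{0}-\delta )/(u_{0}+2\delta )\big).
\end{equation*}
The right side is less than $w$ for small $\delta $, a contradiction.

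Now let $\phi $ be a limit point of $(Q_{n})$. By (\ref{tv}), $H_{\phi }$ has the law of $W$ under every $\PP_{t}$. By Lemma \ref{power}, $\phi =ch_{0}$, where $c>0$ is determined by that law. So $Q_{n}\rightarrow ch_{0}$, which is (\ref{rv}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
We have $Q(e^{-v})=q(v)$ for $v>0$, where $q$ is the inverse on $\RR$ of $y\mapsto y-\log (1+\frac{1}{2}\sin y)$. The function $q(v)-v$ is $2\pi $-periodic and not constant, and $q^{\prime }$ is continuous and positive. Along $n=\lfloor e^{2\pi l}\rfloor $, $l=1,2,\dots $, the difference $Q(u/n)-Q(1/n)$ tends to $q(-\log u)$. This is not a multiple of any $h_{\gamma }$, so (\ref{mda}) fails.

(1) By Malmquist's representation and the mean value theorem, we may write $D_{j,n}=q^{\prime }(\xi _{j})E_{j}/j$, where $\xi _{k}-\log (n/k)\rightarrow 0$ in probability. Since $\sum_{j<k}f(j)j^{-s}=o(f(k)k^{-s})$, the terms with $j<k$ are negligible in mean. Take $a_{n}=f(k)k^{-s}q^{\prime }(\log (n/k))^{s}$.

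(2) Given $Y_{n-2,n}=y$, the two excesses over $y$ form an ordered sample from a positive density $\pi _{y}$ in the span of $e^{-x}$, $e^{-x}\sin x$ and $e^{-x}\cos x$. The ratio of the smaller to the larger is $D_{2,n}/(D_{1,n}+D_{2,n})$. Its conditional density is
\begin{equation*}
p_{y}(v)=2\int_{0}^{\infty }x\,\pi _{y}(x)\pi _{y}(vx)\,dx,\qquad 0\leq v\leq 1.
\end{equation*}
These densities are positive and continuous, do not depend on $n$, and span a finite-dimensional space. If they all coincide, take $J(v)=v$. Otherwise let $\mathbf{g}=(g_{1},\dots ,g_{L})$ be a basis of the span of the differences $p_{y}-p_{0}$.

Since $\int_{0}^{1}\mathbf{g}=0$, no nonzero combination of the $g_{i}$ is nonnegative. So the convex cone generated by the vectors $\mathbf{g}(v)$, $0<v<1$, is $\RR^{L}$. Hence there are distinct $v_{1},\dots ,v_{N}\in (0,1)$ and numbers $\lambda _{j}>0$ such that the $\mathbf{g}(v_{j})$ span $\RR^{L}$ and $\sum \lambda _{j}\mathbf{g}(v_{j})=0$. The map
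\begin{equation*}
\Phi (x_{1},\dots ,x_{N})=\sum_{j=1}^{N}\int_{v_{j}-x_{j}}^{v_{j}+x_{j}}\mathbf{g}(v)\,dv
\end{equation*}
is $C^{1}$ near $0$. Its differential at $0$ is onto and annihilates $\lambda $. By the implicit function theorem, there is a $C^{1}$ curve $x(\tau )$ with $x(0)=0$, $x^{\prime }(0)=\lambda $ and $\Phi (x(\tau ))=0$.

Choose $\tau _{0}>0$ so that each $x_{j}$ increases strictly on $[0,\tau _{0}]$ and the intervals $|v-v_{j}|\leq x_{j}(\tau _{0})$ are disjoint subsets of $(0,1)$. Put $J(v)=x_{j}^{-1}(|v-v_{j}|)$ on the $j$th interval, and $J=\tau _{0}$ elsewhere. Then $J$ is continuous, and $\int_{\{J\leq \tau \}}p_{y}$ does not depend on $y$. This probability is positive for $\tau >0$ and tends to zero with $\tau $, so the common law is nondegenerate.
\end{proof}

\section{Technical results}\label{tech}

\subsection{Technical lemmas}

Let $V_{1}<\dots <V_{k}$ be uniform order statistics and put $V_{k+1}=1$. Under every $\PP_{t}$, given $u_{k+1}=u$, the points have the law of $(uV_{j})_{j\leq k+1}$. For an admissible $H$ and a profile $\phi $, put $\phi _{\pm }(v)=\phi (v\pm )$, and let
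\begin{equation}
\mu _{u}^{\pm }\text{ be the law of }H\big((\phi _{\pm }(uV_{j})-\phi _{\pm }(uV_{j+1}))_{r\leq j\leq k}\big). \label{cond}
\end{equation}
At a continuity point $u$ of $\phi $ the two laws agree, and we write $\mu _{u}$. For every $u$, the laws $\mu _{v}$ converge weakly to $\mu _{u}^{-}$ as $v\uparrow u$, and to $\mu _{u}^{+}$ as $v\downarrow u$. For bounded or nonnegative measurable $\psi $,
\begin{equation}
\EE_{t}\psi (H_{\phi })=\frac{t^{k+1}}{k!}\int_{0}^{\infty }u^{k}e^{-tu}\Big(\int \psi \,d\mu _{u}\Big)du. \label{lap}
\end{equation}

\begin{lemma}
\label{basic} Let $H$ be admissible.
\begin{itemize}
\item[(a)] A family of profiles for which $R_{\phi }$ is tight under $\PP_{1}$ is relatively compact.
\item[(b)] Under each $\PP_{t}$, the support of $H_{\phi }$ contains $0$, and $H_{\phi }$ is degenerate if and only if $\phi $ is constant.
\item[(c)] If $\mu _{u}^{-}=\mu _{u}^{+}$, then $\phi $ is continuous at $u$.
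\end{itemize}
\end{lemma}

\begin{proof}
For $u<v$, we have $R_{\phi }\geq \phi (u)-\phi (v)$ on the event $\{u_{r}<u,\ u_{k+1}>v\}$, which has positive probability. This proves (a). It also shows that $H_{\phi }$ is not almost surely zero if $\phi $ is not constant. With positive probability, all the points fall in a given neighborhood of a continuity point of $\phi $. This gives (b).

For (c), the support of $\mu _{u}^{-}$ contains $0$, because $V_{r}$ may be arbitrarily close to $1$. If $\phi $ has a jump of size $\delta >0$ at $u$, then the support of $\mu _{u}^{+}$ is bounded below by $\inf_{|d|\geq \delta }H(d)>0$.
\end{proof}

The first step of the next proof is a form of Basu's argument \cite{basu} for the complete sufficient statistic $u_{k+1}$.

\begin{lemma}
\label{power} Let $H$ be admissible of degree one, let $\gamma \in \RR$, and let $W$ be not almost surely zero. Suppose that for every $t>0$, $H_{\phi }$ has under $\PP_{t}$ the law of $t^{\gamma }W$. Then $\phi =ch_{\gamma }$ for some $c>0$. If $\gamma =0$, the constant $c$ is determined by $H$ and the law of $W$.
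\end{lemma}

\begin{proof}
Apply (\ref{lap}) to $\psi (x)=x^{i\xi }1_{\{x>0\}}$, with $\xi $ real. The left side is a constant multiple of $t^{i\gamma \xi }$. On the other hand,
\begin{equation*}
t^{k+1}\int_{0}^{\infty }u^{k-i\gamma \xi }e^{-tu}du=\Gamma (k+1-i\gamma \xi )\,t^{i\gamma \xi },
\end{equation*}
and the gamma function has no zeros. By uniqueness of Laplace transforms, $\int_{x>0}(u^{\gamma }x)^{i\xi }\mu _{u}(dx)$ is almost everywhere constant in $u$. Using all rational $\xi $, we see that the image of $\mu _{u}$ under $x\mapsto u^{\gamma }x$ is one law $\mu $ for almost every $u$. Taking one-sided limits, the same holds for $\mu _{u}^{\pm }$ at every $u$. By Lemma \ref{basic}(c), $\phi $ is continuous.

Let $u$ be a point where $\phi ^{\prime }(u)$ exists in $[-\infty ,0]$, and put $\lambda =-u\phi ^{\prime }(u)$. We claim that
\begin{equation}
\lim_{\varepsilon \downarrow 0}\varepsilon ^{-m}\mu _{u}[0,\varepsilon ]=\theta \lambda ^{-m},\qquad \theta =\frac{k!}{(r-1)!}\mathrm{Leb}\{H_{0}\leq 1\}\in (0,\infty ). \label{small}
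\end{equation}
The density of $(V_{r},\dots ,V_{k})$ is $k!\,v_{r}^{r-1}/(r-1)!$. Substitute $v_{j+1}-v_{j}=\varepsilon x_{j}$ for $r\leq j\leq k$, with $v_{k+1}=1$, and let $d_{\varepsilon }(x)=(\phi (uv_{j})-\phi (uv_{j+1}))_{r\leq j\leq k}$. Then
\begin{equation*}
\varepsilon ^{-m}\mu _{u}[0,\varepsilon ]=\frac{k!}{(r-1)!}\int_{x\geq 0,\ |x|<1/\varepsilon }(1-\varepsilon |x|)^{r-1}1_{\{H(d_{\varepsilon }(x))\leq \varepsilon \}}\,dx.
\end{equation*}
If $\lambda <\infty $, then $d_{\varepsilon }(x)/\varepsilon \rightarrow \lambda x$, so $H(d_{\varepsilon }(x))/\varepsilon \rightarrow H_{0}(\lambda x)$. For $\lambda =0$, Fatou's lemma gives (\ref{small}). For small $\varepsilon $, conditions (A1) and (A2) show that the integrand vanishes unless
\begin{equation*}
\phi (u(1-\varepsilon |x|))-\phi (u)\leq C\varepsilon .
\end{equation*}
If $0<\lambda <\infty $, this confines $x$ to a fixed bounded set, since $\phi $ is monotone. The set $\{H_{0}(\lambda x)=1\}$ is null by homogeneity, so dominated convergence gives (\ref{small}). If $\lambda =\infty $, it confines $x$ to a set shrinking to the origin, and the limit is zero. The claim is proved.

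By (\ref{small}), $\varepsilon ^{-m}\mu [0,\varepsilon ]\rightarrow \theta (\lambda u^{\gamma })^{-m}$. Hence $-u^{1+\gamma }\phi ^{\prime }(u)$ has one value $c\in [0,\infty ]$ at all points where the derivative exists, finite or not. The derivative is finite almost everywhere, so $c<\infty $. Thus it is nowhere infinite. By de la Vall\'{e}e Poussin's theorem \cite[Chapter IV, Section 9]{saks}, the singular part of a continuous monotone function is carried by the set where its derivative is infinite. So $\phi $ is locally absolutely continuous and equals $ch_{\gamma }$. Since $\phi $ is not constant, $c>0$.

If $\gamma =0$, then $\mu $ is the law of $W$, and $\PP(W\leq \varepsilon )\sim \theta (\varepsilon /c)^{m}$ determines $c$.
\end{proof}

From now on $H$ is a dispersion function of degree one, and $W$ and $\KK$ are as in (\ref{K}). If $\phi \in \KK$ and $t>0$, the definition shows that
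\begin{equation}
\phi ^{t}(u):=\frac{\phi (u/t)}{\sigma _{\phi }(t)}\ \text{ belongs to }\KK,\qquad \sigma _{\phi ^{t}}(\tau )=\frac{\sigma _{\phi }(t\tau )}{\sigma _{\phi }(t)}. \label{flow}
\end{equation}

\begin{lemma}
\label{compact} The set $\KK$ is compact, and $(\phi ,t)\mapsto \sigma _{\phi }(t)$ is continuous. There is a constant $C$ such that, for $\phi \in \KK$,
\begin{equation}
\phi (u)-\phi (eu)\leq C\sigma _{\phi }(1/u),\qquad u>0. \label{incr}
\end{equation}
Moreover $\phi (1)-\phi (u)$ grows at most polynomially as $u\rightarrow \infty $.
\end{lemma}

\begin{proof}
Relative compactness follows from Lemma \ref{basic}(a). Let $\phi _{i}\in \KK$, $\phi _{i}\rightarrow \phi $ and $t_{i}\rightarrow t>0$. Then $H_{\phi }=_{d}W$ under $\PP_{1}$, so $\phi $ is not constant. Since $\PP_{t_{i}}\rightarrow \PP_{t}$ in total variation, $\sigma _{\phi _{i}}(t_{i})W$ converges to the nondegenerate $\PP_{t}$-law of $H_{\phi }$. Convergence of types gives $\phi \in \KK$ and $\sigma _{\phi _{i}}(t_{i})\rightarrow \sigma _{\phi }(t)$.

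It follows that $\chi (1-)-\chi (e+)$ and $\sigma _{\chi }(1/e)$ are bounded by a constant $C$ for $\chi \in \KK$. By (\ref{flow}) we obtain (\ref{incr}) and $\sigma _{\phi }(t/e)\leq C\sigma _{\phi }(t)$. Hence $\phi (e^{j})-\phi (e^{j+1})\leq C^{j+1}$ for $j\geq 0$.
\end{proof}

In the next two subsections we fix $\phi \in \KK$, normalize it by $\phi (1)=0$, and write $\sigma =\sigma _{\phi }$.

\subsection{Limits with an infinite moment}

The levels $x_{i}$ chosen below play the role of the P\'{o}lya peaks of \cite[Section 2.5]{bgt}.

\begin{lemma}
\label{heavy} If $\EE W^{p}=\infty $ for some $p>0$, then $\phi =ch_{\gamma }$ for some $c>0$ and $\gamma \in \RR$.
\end{lemma}

\begin{proof}
For $x>0$ put $\Lambda (x)=\mathrm{Leb}\{u:\phi (u)>x\}$. Then $\Lambda \leq 1$ and $\Lambda (\infty )=0$. By Lemma \ref{compact}, the negative part of $\phi (u_{k+1})$ has all its moments under each $\PP_{t}$. So the positive part $\phi (u_{r})^{+}$ has an infinite $p$th moment under $\PP_{1}$. Since $\PP_{1}(\phi (u_{r})>x)\leq \Lambda (x)$, the nondecreasing function $\ell (z)=-\log \Lambda (e^{z})\geq 0$ satisfies $\ell (Z)\leq (p+1)Z$ for arbitrarily large $Z$. For such $Z$,
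\begin{equation*}
\int_{Z/3}^{2Z/3}\sum_{1\leq j\leq Z/3}2^{-j}\{\ell (z+j)-\ell (z-j)\}\,dz\leq \sum_{j\geq 1}2^{1-j}j\,\ell (Z)\leq 4(p+1)Z.
\end{equation*}
Thus the integrand is at most $12(p+1)$ at some $z\in [Z/3,2Z/3]$. Taking $x=e^{z}$ and using Helly's theorem, we find $x_{i}\rightarrow \infty $ and a nonincreasing $g:(0,\infty )\rightarrow (0,\infty )$ such that
\begin{equation}
\Lambda (x_{i})\geq x_{i}^{-3(p+1)},\qquad \Lambda (\lambda x_{i})/\Lambda (x_{i})\rightarrow g(\lambda ) \label{peaks}
\end{equation}
at each continuity point $\lambda $ of $g$.

Fix $t$. As $x\rightarrow \infty $, we have $\PP_{t}(\phi (u_{j})>x)\sim (t\Lambda (x))^{j}/j!$. By (\ref{peaks}) and the moments of the negative part of $\phi (u_{k+1})$, for every $\delta >0$,
\begin{equation*}
\PP_{t}\Big(\max_{r<j\leq k+1}|\phi (u_{j})|>\delta x_{i}\Big)=o(\Lambda (x_{i})^{r}).
\end{equation*}
Off this event, $D\phi $ is within $4\delta x_{i}$ of $(\phi (u_{r})^{+},0,\dots ,0)$. Put $\eta _{1}=H(1,0,\dots ,0)>0$. Homogeneity and uniform continuity on compact sets then give
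\begin{equation*}
|H_{\phi }-\eta _{1}\phi (u_{r})^{+}|\leq \varepsilon (\delta )\,(x_{i}+\phi (u_{r})^{+}),
\end{equation*}
where $\varepsilon (\delta )\rightarrow 0$ as $\delta \rightarrow 0$. Letting $i\rightarrow \infty $ and then $\delta \rightarrow 0$, we obtain at the continuity points of $g$
\begin{equation*}
\PP_{t}(H_{\phi }>\eta _{1}\lambda x_{i})/\Lambda (x_{i})^{r}\rightarrow (tg(\lambda ))^{r}/r!.
\end{equation*}

By (\ref{K}), $\PP_{t}(H_{\phi }>x)=\PP_{1}(H_{\phi }>x/\sigma (t))$. So for each $t$, we have $tg(\lambda )=g(\lambda /\sigma (t))$ for almost every $\lambda $. In particular $g$ is not constant, and for all $t,\tau >0$,
\begin{equation*}
g\big(\lambda /\sigma (t\tau )\big)=g\big(\lambda /(\sigma (t)\sigma (\tau ))\big)\quad \text{for almost every }\lambda .
\end{equation*}
A nonconstant monotone function is not invariant under a nontrivial dilation. Hence $\sigma (t\tau )=\sigma (t)\sigma (\tau )$. By continuity $\sigma (t)=t^{\gamma }$ for some $\gamma $, and Lemma \ref{power} applies.
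\end{proof}

\subsection{Limits with all moments finite}

Throughout this subsection we assume that $\EE W^{p}<\infty $ for all $p>0$.

\begin{lemma}
\label{analytic} The function $\sigma $ is nonincreasing and real analytic, and $\phi $ is continuous.
\end{lemma}

\begin{proof}
Let $M_{p}(u)$ be the $p$th moment of $\mu _{u}$. By (\ref{lap}),
\begin{equation}
\sigma (t)^{p}\,\EE W^{p}=\frac{t^{k+1}}{k!}\int_{0}^{\infty }u^{k}M_{p}(u)e^{-tu}du. \label{mom}
\end{equation}
So $t^{-(k+1)/p}\sigma (t)$ is nonincreasing. Letting $p\rightarrow \infty $ shows that $\sigma $ is nonincreasing. Formula (\ref{mom}) also extends $\sigma ^{p}$ to a holomorphic function $A_{p}$ on $\Re t>0$, with
\begin{equation*}
|A_{p}(t)|\leq (|t|/\Re t)^{k+1}\sigma (\Re t)^{p}.
\end{equation*}
For positive integers $N$, the identity theorem gives $A_{Np}=A_{p}^{N}$. Apply the bound to $A_{Np}$, take $N$th roots and let $N\rightarrow \infty $. This improves it to $|A_{p}(t)|\leq \sigma (\Re t)^{p}$.

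Taking $t=1+i\xi $, we see that the Fourier transform of $u^{k}M_{p}(u)e^{-u}1_{\{u>0\}}$ is $O(|\xi |^{-k-1})$, hence integrable. So $M_{p}$ agrees almost everywhere with a continuous function on $(0,\infty )$.

The one-sided limits of $M_{p}$ at $u$ are the $p$th moments of $\mu _{u}^{\pm }$. Indeed, choose $v<u$ with $M_{p}(v)<\infty $. Near $u$, the variables in (\ref{cond}) are dominated by $C\{\phi (vV_{r})-\phi (2u)\}$, which has a finite $p$th moment. Thus $\mu _{u}^{-}$ and $\mu _{u}^{+}$ have the same finite moments of every real order $p>0$. They are equal by uniqueness of Mellin transforms, and Lemma \ref{basic}(c) applies.
\end{proof}

\begin{lemma}
\label{bounded} If $\phi (0+)<\infty $, then $\phi =ch_{-\beta }$ for some $c,\beta >0$. Moreover $p^{-\beta }(\EE W^{p})^{1/p}$ has a finite positive limit as $p\rightarrow \infty $.
\end{lemma}

\begin{proof}
Put $\psi (u)=\phi (0+)-\phi (u)$, $\eta _{2}=\max_{|d|=1}H(d)$ and
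\begin{equation*}
\Psi (\tau )=\sup_{u>0}\psi (u)e^{-\tau u},\qquad \tau >0.
\end{equation*}
The function $\psi $ is continuous, not identically zero, zero at the origin and of at most polynomial growth. So the supremum is positive and attained, and $\Psi (\infty )=0$.

By the intermediate value theorem, the maximum of $H_{\phi }$ over $0\leq u_{1}\leq \dots \leq u_{k+1}=u$ is $\eta _{2}\psi (u)$. The function $H_{\phi }e^{-\tau u_{k+1}}$ is continuous, bounded and Lebesgue integrable on the ordered cone. Its $L^{p}$ norms therefore tend to its supremum. By (\ref{dens}) and (\ref{K}) with $t=p\tau $, as $p\rightarrow \infty $,
\begin{equation}
\sigma (p\tau )(\EE W^{p})^{1/p}=(p\tau )^{(k+1)/p}\left\Vert H_{\phi }e^{-\tau u_{k+1}}\right\Vert _{L^{p}}\rightarrow \eta _{2}\Psi (\tau ). \label{lp}
\end{equation}
Thus $\Psi (\tau )/\Psi (1)=\lim_{p}\sigma (p\tau )/\sigma (p)$ is multiplicative in $\tau $. It is also monotone and tends to zero, so $\Psi (\tau )=\Psi (1)\tau ^{-\beta }$ with $\beta >0$.

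Let $u$ attain the supremum defining $\Psi (\tau )$. The function $x\mapsto \log \Psi (x)+xu$ is at least $\log \psi (u)$, with equality at $x=\tau $. Its derivative vanishes there, so $u=\beta /\tau $. Therefore $\psi (\beta /\tau )=e^{\beta }\Psi (1)\tau ^{-\beta }$ for every $\tau $, that is, $\phi =ch_{-\beta }$. Then $\sigma (p)=p^{-\beta }$, and (\ref{lp}) gives the last assertion.
\end{proof}

\begin{lemma}
\label{unbounded} If $\phi (0+)=\infty $, then $\phi =ch_{0}$ for some $c>0$.
\end{lemma}

\begin{proof}
\emph{The law of $W$.} By (\ref{incr}),
\begin{equation}
\sum_{j\geq 1}\sigma (e^{j})=\infty . \label{div}
\end{equation}
Since $\sigma $ is nonincreasing, $\sigma (e^{j+1})/\sigma (e^{j})\rightarrow 1$ along a subsequence. By (\ref{flow}) and Lemma \ref{compact}, some $\chi \in \KK$ has $\sigma _{\chi }(e)=1$. By Lemma \ref{analytic}, $\sigma _{\chi }$ is constant on $[1,e]$, hence everywhere. Lemma \ref{power} gives $\chi =ch_{0}$, and shows that this is the only element of $\KK$ with a constant scale function. In particular $W=_{d}cH((E_{j}/j)_{r\leq j\leq k})$.

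Put $\eta _{3}=\max \{H(d):\sum_{j=r}^{k}jd_{j}=1\}$. The sum $S=E_{r}+\dots +E_{k}$ has a gamma law. It is independent of $(E_{j}/S)_{r\leq j\leq k}$, whose support is the whole simplex. Hence, for $\lambda >0$,
\begin{equation}
\EE\exp (W/(\eta _{3}\lambda ))\text{ is finite if }\lambda >c,\text{ and infinite if }\lambda <c. \label{expmom}
\end{equation}

\emph{Growth of $\phi $.} For $u>1$ we have $\PP_{1}(u_{r}\leq 1,\ u_{k+1}>u)\geq e^{-u}/r!$, and $R_{\phi }\geq -\phi (u)$ on this event. By (\ref{expmom}), $R_{\phi }$ has a finite exponential moment under $\PP_{1}$. So for some $B>0$,
\begin{equation}
\phi (u)\geq -B(1+u),\qquad u>0. \label{low}
\end{equation}

Next, $\phi (u)-\phi (eu)\rightarrow c\sigma (\infty )$ as $u\downarrow 0$. If $\sigma (\infty )=0$, this follows from (\ref{incr}). If $\sigma (\infty )>0$, every limit point of $\phi ^{t}$ as $t\rightarrow \infty $ has a constant scale function by (\ref{flow}). Then $\phi ^{t}\rightarrow ch_{0}$, which gives the same conclusion. Consequently, for each $A>c\sigma (\infty )$,
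\begin{equation}
\phi (u)\leq C_{A}+A\log ^{+}(1/u),\qquad u>0. \label{up}
\end{equation}

\emph{The scale function is constant.} By the definition of $\eta _{3}$,
\begin{equation*}
H_{\phi }/\eta _{3}\leq \sum_{j=1}^{k}j\{\phi (u_{j})-\phi (u_{j+1})\}=\sum_{j=1}^{k}\{\phi (u_{j})-\phi (u_{k+1})\}.
\end{equation*}
If $\lambda >\max (A,kB/t)$, then (\ref{dens}), (\ref{low}) and (\ref{up}) give
\begin{equation*}
\EE_{t}\exp \Big(\frac{H_{\phi }}{\eta _{3}\lambda }\Big)\leq C\int_{0}^{\infty }e^{-(t-kB/\lambda )u}\Big(\int_{0}^{u}\max (1,v^{-A/\lambda })\,dv\Big)^{k}du<\infty .
\end{equation*}
Comparing with (\ref{K}) and (\ref{expmom}), we get $c\sigma (t)\leq \lambda $. Hence
\begin{equation*}
\sigma (t)\leq \max \{\sigma (\infty ),\,kB/(ct)\},\qquad t>0.
\end{equation*}
By (\ref{div}), this rules out $\sigma (\infty )=0$. So $\sigma (t)=\sigma (\infty )$ for large $t$. By analyticity $\sigma $ is constant, and Lemma \ref{power} applies.
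\end{proof}

\subsection{Proof of Proposition \ref{rigid}}

By Lemmas \ref{heavy}, \ref{bounded} and \ref{unbounded}, each element of $\KK$ is some $ch_{\gamma }$ with $c>0$. For a given $\gamma $, condition (\ref{K}) at $t=1$ determines $c$.

If $\gamma >0$, then $H_{\phi }$ lies between two constant multiples of $u_{r}^{-\gamma }-u_{k+1}^{-\gamma }$. So for $p>0$, we have $\EE W^{p}<\infty $ exactly when $p<r/\gamma $. Thus at most one positive $\gamma $ occurs. If $\gamma <0$, all moments of $W$ are finite, and their growth determines $\gamma $ by Lemma \ref{bounded}. Thus at most one negative $\gamma $ occurs. Hence $\KK$ is finite. \qed

\end{document}
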